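# Minimax Regret Emission Computed Tomography with Smooth Anatomical Weights: A Bernstein–von Mises Theorem for Exact Least Favorable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hero, Piramuthu, Fessler and Titus argued that the minimax estimator of an emission computed tomography (ECT) image, given $n$ magnetic resonance (MRI) scans of an organ boundary, approaches a penalized maximum likelihood (PML) estimator with smoothed Gibbs weights. Their argument treats the least favorable distribution as a fixed smooth prior. This paper analyzes the exact least favorable distribution, which changes with $n$ and need not have a density. We assume a regular MRI model, a compact convex parameter set of any fixed dimension, and a proper, strongly log-concave Gibbs prior with smooth nondegenerate weights. The error tolerance is taken to zero.

For weighted minimax regret, the least favorable posterior is shown to obey the Bernstein–von Mises theorem at an interior point if and only if that point maximizes an explicit weighted Cramér–Rao functional. The same condition is necessary and sufficient for the exact minimax and PML estimators to agree within $o_P(n^{-1/2})$. For relative regret it holds at every interior point. For worst case probability of error, the asserted equivalence of objective functions fails on an open set of boundaries, provided the weight map is one-to-one and the performance attainable with a known boundary is not constant. The main tool is a Liouville theorem for generalized Bayes estimators of a normal mean.

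**Keywords:** Side information, least favorable distribution, minimax regret, Bernstein–von Mises theorem, Fisher information, penalized maximum likelihood, Stein effect.

## I. Introduction

When can the least favorable distribution of a minimax problem be ignored? A minimax estimator is a Bayes estimator for a prior that is rarely computable. One hopes that abundant data will wash this prior out, so that its posterior can be replaced by a Gaussian built from the Fisher information. However, the prior is chosen by an adversary who knows the sample size. This paper determines when the replacement is valid.

The question arises in ECT reconstruction with anatomical side information. An organ boundary estimated from MRI is used to switch off a roughness penalty across that boundary [2], [3]. Hero, Piramuthu, Fessler and Titus [1] proposed a minimax treatment of the boundary errors. Their main result [1, Prop. 2] states that, up to a constant and an $o_P(1)$ remainder, the minimax objective is a quadratic PML objective with Gaussian smoothed weights. The proof invokes the Bernstein–von Mises theorem for one fixed smooth prior. Least favorable distributions do not generally meet this hypothesis. They depend on $n$, and even for a normal mean in an interval they have finite support [7].

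Other asymptotic results do not close this gap. The classical Bernstein–von Mises theory [4], its quantitative versions [5], and higher order comparisons of Bayes and plug-in procedures [6] assume regularity of the prior. The work of Bickel [8], Levit [9], and Clarke and Barron [10] describes least favorable distributions on the scale of the whole parameter set, whereas the posterior depends on the scale $n^{-1/2}$. Barletta and Dytso [11] bound the number and size of their atoms for a bounded normal mean.

The closest positive result is due to Hájek [12]: in one dimension, locally asymptotically minimax estimators are equivalent to maximum likelihood. In three or more dimensions this is false, because Stein shrinkage produces many other minimax estimators [13]. The boundary model of [1] has sixteen knots, so this obstruction is relevant.

Three elements distinguish the present treatment.

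1. No regularity is assumed of the least favorable distribution. Its local behavior is deduced from the saddle point conditions, and Stein shrinkage is excluded in every dimension.
2. The condition obtained for asymptotic equivalence is both necessary and sufficient. It also gives a Bernstein–von Mises theorem for exact least favorable priors under weighted squared error in general regular models. To our knowledge this is new.
3. The conclusions are quantitative and cover the estimators as well as their objectives. Under the condition, the $o_P(1)$ remainder becomes $o_P(n^{-1/2})$. With posterior averaged weights it is of exact order $1/n$, with an explicit constant.

The setting differs from [1] as follows. The Gibbs prior of [1] is improper, and we make it proper with a convex barrier. The small tolerance limit is taken in the criterion itself. The weights are smooth in the boundary parameter, so the binary weights of [1] are not covered. Finally, the equivalence is proved for regret in the sense of Savage [15]. Theorem 3 shows that some such change of criterion is necessary.

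Section II states the model, and Section III defines the estimators. Section IV presents the Liouville theorem, the main theorem, and the negative result. Section V treats squared error. The proofs are in the Appendix.

## II. MRI-aided ECT Model

The boundary is described by $\theta\in\Theta\subset\mathbb R^K$, where $\Theta$ is compact and convex with nonempty interior. Fix a compact convex set $\Theta'$ containing $\Theta$ in its interior, and a bounded open convex set $O\supset\Theta'$. The dimension $K$, the number $P$ of pixels and the ECT system stay fixed as the number $n$ of MRI scans grows. The letters $c,C$ denote positive constants that may change from line to line.

### A. MRI Measurement Model

**(A1)** The scans $Y_{\rm M}=(Y^1,\dots,Y^n)$ are i.i.d. with positive density $f_\theta$, and distinct $\theta\in O$ give distinct laws. The loglikelihood $l_\theta=\ln f_\theta$ is $C^3$ in $\theta$. For $1\le|\alpha|\le3$ and each $k$, the moment $E_\theta|\partial^\alpha l_{\theta'}|^k$ is bounded over $\theta,\theta'\in O$. The Fisher information
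$$F_\theta=E_\theta[\nabla l_\theta\nabla l_\theta^T]=-E_\theta\nabla^2l_\theta$$
is continuous and positive definite.

The B-spline model of [1], with Gaussian blur and Gaussian noise, satisfies (A1) when the radius is positive, the basis is linearly independent, and the two intensities are known and distinct. The derivatives of $l_\theta$ are then Gaussian with bounded means and variances. Identifiability and $F_\theta>0$ hold because the Gaussian blur of a nonzero compactly supported signed measure is a nonzero analytic function.

### B. Gibbs Field Model

Given the tracer density $\lambda$, the counts $Y_{\rm E}$ are independent Poisson variables with mean vector $A\lambda+b$, where $A\ge0$ and $b>0$ entrywise. Their probability function is $f(y|\lambda)$. For each $\theta$, the pair $(\lambda,Y_{\rm E})$ is independent of $Y_{\rm M}$. For symmetric weights $w$ on pixel neighborhoods $N_j$, put
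$$R(\lambda,w)=\sum_{j=1}^P\sum_{k\in N_j}w_{jk}(\lambda_j-\lambda_k)^2 .$$

**(A2)** The vector $\lambda$ has density $\exp\{p(\lambda,\theta)-U(\lambda)\}$ on a bounded open convex set $\Lambda\subset(0,\infty)^P$, where
$$p(\lambda,\theta)=\ln\rho(\theta)-\beta R(\lambda,w(\theta)).$$
Here $\beta>0$ and $\rho$ is the normalizing constant. The function $U$ is $C^3$, satisfies $\nabla^2U\ge cI$, and tends to infinity at $\partial\Lambda$. The weight map $w$ is nonnegative and $C^2$ on $\mathbb R^K$, and is bounded together with its first two derivatives.

For example, $e^{-U}$ may be a product of beta densities with shape parameters above one. One may take $w_{jk}=s_js_k+(1-s_j)(1-s_k)$, where $s_j(\theta)$ is the blurred indicator of the organ at pixel $j$, extended smoothly outside $\Theta'$. Without blur this formula gives the weights of [1].

## III. Estimation of Radionuclide Concentration

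### A. Ideal and Smoothed Weights

For a known boundary and counts $y$, the PML objective is
$$\Phi_y(\lambda,\theta)=\ln f(y|\lambda)-U(\lambda)+p(\lambda,\theta).$$
It is strongly concave in $\lambda$, uniformly in $y$ and $\theta$. Its unique maximizer $\lambda_y(\theta)\in\Lambda$ is continuous in $\theta$. Define
$$J_y(\theta)=e^{\Phi_y(\lambda_y(\theta),\theta)},\qquad J^*(\theta)=\sum_yJ_y(\theta),\qquad j_y=\max_\Theta J_y .$$
Since $f(y|\lambda)\le\prod_iC^{y_i}/y_i!$, we have $\sum_yj_y<\infty$.

Let $B(\lambda,\theta)=\nabla_\lambda\nabla_\theta^Tp(\lambda,\theta)$. Let $B_y(\theta)$ and $H_y(\theta)$ be the values of $B$ and $-\nabla^2_\lambda\Phi_y$ at $\lambda_y(\theta)$. Put
$$M_\theta=\sum_yJ_yB_y^TH_y^{-1}B_y,\qquad v(\theta)=\tfrac12\operatorname{tr}(M_\theta F_\theta^{-1}).\tag{1}$$
The series converges uniformly, so $M_\theta$ and $v$ are continuous. The functional $v$ is the Cramér–Rao bound for the boundary, weighted by the effect of boundary errors on the reconstruction.

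**(A3)** $M_\theta$ is positive definite on $\Theta$.

Appendix F verifies (A3) under a simple condition on the scanner and the weights.

Let $\hat\theta$ be a maximum likelihood estimate over $\Theta'$. Following [1], let $\tilde w$ be the average of $w$ under $\mathcal N(\hat\theta,(nF_{\hat\theta})^{-1})$. The estimator $\hat\lambda_{\rm PML}$ maximizes $\Phi_{\rm PML}(\lambda;\tilde w)$, where
$$\Phi_{\rm PML}(\lambda;w)=\ln f(Y_{\rm E}|\lambda)-U(\lambda)-\beta R(\lambda,w).\tag{2}$$

### B. Minimax Criteria

Extend $e^{\Phi_y}$ continuously by zero outside $\Lambda$. For a possibly randomized estimator $\hat\lambda$ with values in $\bar\Lambda$, dominated convergence gives
$$J_n(\hat\lambda,\theta):=\lim_{\epsilon\to0}\frac{\Pr_\theta(|\hat\lambda-\lambda|\le\epsilon)}{\operatorname{vol}\{|x|\le\epsilon\}}=\sum_yE_\theta\,e^{\Phi_y(\hat\lambda(y,Y_{\rm M}),\theta)}.$$
The small tolerance form of the worst case probability of error criterion of [1] is therefore
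$$\max_{\hat\lambda}\min_{\theta\in\Theta}J_n(\hat\lambda,\theta).\tag{3}$$

The regret for not knowing the boundary is $r_n(\hat\lambda,\theta)=J^*(\theta)-J_n(\hat\lambda,\theta)\ge0$. For a continuous function $\omega>0$ on $\Theta$, the weighted regret criterion is
$$V_n=\min_{\hat\lambda}\max_{\theta\in\Theta}\ n\,\omega(\theta)\,r_n(\hat\lambda,\theta).\tag{4}$$
The choice $\omega=1/v$ will be called *relative regret*.

**Proposition 1:** Under (A1) and (A2), criterion (4) has a minimax estimator $\hat\lambda^*_n$ and a least favorable distribution. For any such pair, let $\pi_n$ be the least favorable distribution multiplied by $\omega$ and renormalized. Let $\Pi_n$ be its posterior given $Y_{\rm M}$. Then $\hat\lambda_n^*$ almost surely maximizes
$$\Phi_n^*(\lambda)=\ln f(Y_{\rm E}|\lambda)-U(\lambda)+\ln\int e^{p(\lambda,\theta)}\,\Pi_n(d\theta),\tag{5}$$
and
$$n\,\omega(\theta)\,r_n(\hat\lambda_n^*,\theta)\le V_n\ \text{ on }\Theta,\quad\text{with equality on }\operatorname{supp}\pi_n.\tag{6}$$
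Criterion (3) likewise has a saddle pair satisfying (5), for which $J_n(\hat\lambda_n^*,\cdot)$ equals the value (3) on $\operatorname{supp}\pi_n$.

This is an instance of Wald's minimax theorem [17], [4], which gives a saddle point in randomized rules when the parameter and action spaces are compact metric, the loss is continuous, and the model is continuous in total variation. Here an action is a map $y\mapsto\lambda\in\bar\Lambda$, with the product topology. The loss is continuous because $\sum_y j_y<\infty$. Risk functions are continuous, which gives equality on the whole support. Apart from $U$, (5) is the minimax objective [1, Eq. (28)].

## IV. Asymptotics of the Exact Minimax Estimator

### A. A Liouville Theorem

Magnifying $\pi_n$ by $\sqrt n$ around an interior point leads to a possibly improper prior in a Gaussian location model. This prior inherits both parts of (6). The next theorem, proved in Appendix A, identifies it. Write $\varphi$ for the standard Gaussian density on $\mathbb R^K$, $\xi$ for a vector with that density, and $|x|_M^2=x^TMx$.

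**Theorem 1:** Let $M$ be positive definite. Let $\nu$ be a nonzero measure on $\mathbb R^K$ such that $m=\varphi*\nu$ is finite everywhere, and let $\delta(x)=x+\nabla\ln m(x)$ be its posterior mean. Suppose that
$$E|\delta(t+\xi)-t|_M^2\le\operatorname{tr}M\ \text{ for all }t,\quad\text{with equality on }\operatorname{supp}\nu.\tag{7}$$
Then $\nu$ is a multiple of Lebesgue measure.

For $K\ge3$ and $M=I$, the inequality alone is satisfied by every superharmonic prior [13]. Theorem 1 says that equality on the support excludes all such shrinkage, although the support is allowed to be discrete.

### B. Asymptotic Equivalence with PML

The distance between the two objectives, modulo constants, is
$$d_n=\operatorname{osc}_{\lambda\in\Lambda}\,[\Phi_n^*(\lambda)-\Phi_{\rm PML}(\lambda;\tilde w)],$$
where osc is the supremum minus the infimum. With the posterior averaged weights $\bar w=\int w\,d\Pi_n$, define also the Jensen gap of [1, App. E]:
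$$\gamma_n(\lambda)=\Phi_n^*(\lambda)-\Phi_{\rm PML}(\lambda;\bar w)-\int\ln\rho\,d\Pi_n\ \ge0 .$$

The following is the main result. It is proved in Appendices B–D.

**Theorem 2:** Assume (A1)–(A3). Let $(\hat\lambda_n^*,\pi_n)$ be any pairs given by Proposition 1 for criterion (4), and put $v^*=\max_\Theta\omega v$.

1. $V_n\to v^*$, and $\max_\Theta n\omega\, r_n(\hat\lambda_{\rm PML},\cdot)\to v^*$. For all $n$, all $\theta\in\Theta$ and all $k\ge1$,
$$E_\theta\int|\theta'-\theta|^k\,\Pi_n(d\theta')\le C_kn^{-k/2},\qquad E_\theta\sup_\lambda\gamma_n(\lambda)\le C/n .\tag{8}$$

2. Let the true parameter be $\theta_n\in\Theta$, converging to an interior point $\theta_o$. The following are equivalent.

   (a) $\omega(\theta_o)v(\theta_o)=v^*$.

   (b) The law of $\sqrt n(\theta-\hat\theta)$ under $\Pi_n$ converges weakly, in probability, to $\mathcal N(0,F_{\theta_o}^{-1})$.

   (c) $\sqrt n\,d_n\to0$ in probability.

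   (d) $\sqrt n\,|\hat\lambda_n^*-\hat\lambda_{\rm PML}|\to0$ in probability.

   If (a) fails, then (b), (c) and (d) fail along every subsequence.

3. In the setting of Assertion 2, if (a) holds, then uniformly in $\lambda$ and in probability,
$$n\gamma_n(\lambda)\to\tfrac12\nabla_\theta p(\lambda,\theta_o)^TF_{\theta_o}^{-1}\nabla_\theta p(\lambda,\theta_o).\tag{9}$$

Three comments apply to Theorem 2.

1. For relative regret, $\omega v\equiv1$. Since $\theta_n$ is arbitrary, (b)–(d) then hold uniformly on compact subsets of the interior of $\Theta$.
2. By (A3), the limit (9) is not identically zero. The order $1/n$ in (8) is therefore sharp.
3. The PML estimator is asymptotically minimax for every $\omega$. It approximates the exact minimax estimator to $o_P(n^{-1/2})$ at an interior point only if (a) holds there.

### C. Worst Case Probability of Error

Under (3), the adversary favors boundaries for which reconstruction is hard even when the boundary is known. It is known in other decision problems that such criteria can disregard data [15], [16]. The next result, proved in Appendix E, shows that this defeats the equivalence asserted in [1].

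**Theorem 3:** Assume (A1) and (A2). Suppose that $w$ is one-to-one on $\Theta$ and that $J^*$ is not constant on $\Theta$. For any saddle pairs of criterion (3), there are a subsequence and a nonempty open subset of $\Theta$ with the following property. For each true $\theta_o$ in this subset, along the subsequence:

- the posterior probability of some neighborhood of $\theta_o$ tends to zero in probability;
- $\Pr_{\theta_o}(d_n\ge\eta)\to1$ for some $\eta>0$.

Nevertheless, $\min_\Theta J_n(\hat\lambda_{\rm PML},\cdot)$ is within $O(1/n)$ of the value (3).

If $J^*$ is constant, then (3) is equivalent to (4) with $\omega\equiv1$, and Theorem 2 applies under (A3).

## V. Squared Error Estimation

The imaging model enters the proof of Theorem 2 only through a quadratic expansion of the loss. The same proof therefore applies to ordinary parameter estimation.

**Corollary 1:** Assume (A1), and estimate $\theta\in\Theta$ with loss $\omega(\theta)|a-\theta|^2$, where $\omega>0$ is continuous. Let $\theta_n^*$ be an exact minimax estimator, and let $\pi_n$ be a least favorable distribution reweighted by $\omega$. At an interior true value $\theta_o$, the following are equivalent:

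- $\theta_o$ maximizes $\omega(\theta)\operatorname{tr}F_\theta^{-1}$ over $\Theta$;
- the posterior of $\pi_n$ satisfies statement (b) of Theorem 2;
- $\sqrt n(\theta_n^*-\hat\theta)\to0$ in probability.

For a normal mean restricted to a convex body, with known covariance and $\omega\equiv1$, the condition holds at every interior point in every dimension. Weak convergence in (b) cannot be replaced by convergence in total variation, since $\pi_n$ is finitely supported when $K=1$ [7].

The binomial problem on $[0,1]$ lies outside (A1), but its closed form solution [18] illustrates the condition. With $X$ successes, the minimax estimator is $(X+\sqrt n/2)/(n+\sqrt n)$. It is within $o_P(n^{-1/2})$ of $X/n$ only at $\theta_o=1/2$, which is the maximizer of $F_\theta^{-1}$.

## VI. Conclusion and Future Work

Under (A1)–(A3), the exact least favorable distribution for weighted regret washes out at precisely those interior points where $\omega v$ is maximal. Relative regret thus justifies the PML estimator of [1] throughout the interior of $\Theta$, with no assumption on the least favorable distribution.

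Several questions remain open. No rate beyond $o_P(n^{-1/2})$ is obtained in (c) and (d). Since $\tilde w-w(\hat\theta)=O(1/n)$, a second order expansion would be needed to separate smoothed from plug-in weights. Binary weights, and pixel grids that grow with $n$, require a different analysis.

## Appendix

### A. Proof of Theorem 1

The connection between risk and superharmonic functions is due to Brown [14] and Stein [13]. The plan of combining sub- and super-mean value inequalities follows Moser [19], and Step 4 uses a familiar device for lowering the exponent in a mean value inequality (cf. [20]). The main work is Step 3, which extracts a sub-mean value inequality from equality on $\operatorname{supp}\nu$.

Put
$$g=\nabla\ln m,\qquad\psi=\varphi*\ln m,\qquad\bar m=\varphi*m,\qquad\mathcal L=\operatorname{div}(M\nabla).$$
For $r\ge1$ put $\langle x\rangle_r=(1+x^TM^{-1}x/r^2)^{1/2}$, so that $\langle x+y\rangle_r\le\sqrt2\langle x\rangle_r\langle y\rangle_r$. Constants in this appendix depend only on $K$ and $M$. The hypotheses are translation invariant, so an estimate proved at the origin holds at every point.

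*Step 1: Local bounds.* The function $x\mapsto\ln m(x)+|x-t|^2/2$ is convex with gradient $\delta(x)-t$. Hence $(\delta(t+y)-t)\cdot y\ge g(t)\cdot y$ for all $y$. By (7), $\int_{|y|\le1}|\delta(t+y)-t|^2dy\le C$. It follows that $|g|\le C$.

For fixed $x$, let $T$ have the law of $h-x$ under the posterior $\varphi(x-h)\nu(dh)/m(x)$. Then $ET=g(x)$ and
$$Ee^{z\cdot T}=e^{|z|^2/2}\,\frac{m(x+z)}{m(x)}\le e^{|z|^2/2+C|z|}.\tag{10}$$
Thus every moment of $T$, and every ratio $\partial^\alpha m/m$, is bounded uniformly in $x$. Also $m$, $\bar m$ and $e^\psi$ are comparable up to constant factors, and each varies by a bounded factor on unit balls.

*Step 2: Consequences of the inequality.* The excess risk at $t$ is
$$S(t)=E\big[2\xi^TMg(t+\xi)+|g(t+\xi)|_M^2\big]=2\mathcal L\psi(t)+(\varphi*|g|_M^2)(t)\le0.\tag{11}$$
Jensen's inequality gives $|\nabla\psi|_M^2\le\varphi*|g|_M^2$. Therefore $\mathcal L\psi\le0$, and $u=e^{\psi/2}$ satisfies $\mathcal Lu\le0$.

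An integrable negative power of $\langle y\rangle_r$ is proportional to a mixture of uniform densities on the ellipsoids $\{y^TM^{-1}y\le\text{const}\}$. The mean value inequality for $\mathcal L$ therefore gives
$$r^{-K}\int\langle y\rangle_r^{-K-1}u(y)\,dy\le Cu(0).\tag{12}$$
Taking $r=1$ and restricting the integral to a unit ball, we obtain
$$u(x)\le C\langle x\rangle_1^{K+1}u(0),\qquad m(x)\le C\langle x\rangle_1^{2K+2}m(0).\tag{13}$$

*Step 3: Consequences of the equality.* Let $s=4K+4$, and let $k_r=c\,r^{-K}\langle\cdot\rangle_r^{-s-2}$ be normalized to have integral one. We claim that there is $r_0$ such that
$$(k_{r'}*\bar m)(x)\ge(k_r*\bar m)(x)-Cr^{-2K-2}m(x),\qquad r'\ge r\ge r_0.\tag{14}$$

Put $\zeta=\langle\cdot\rangle_r^{-s}$. Direct differentiation shows that
$$\partial_rk_r=c\,r^{1-K}\mathcal L\zeta,\qquad|\partial^\alpha\zeta|\le C_\alpha r^{-|\alpha|}\zeta.\tag{15}$$
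By (13), $\int m\zeta\le Cr^{3K+2}m(0)$. Since $\varphi*\zeta\ge c\zeta$, also $\int\zeta\,d\nu<\infty$. With Step 1, these bounds justify the integrations below.

Equality in (7) gives $\int\zeta S\,d\nu=0$. Use the first expression in (11) and condition on the observation $x$. Since $ET=g(x)$,
$$0=\int m\,E\big[\zeta(x+T)\{-2T^TMg+|g|_M^2\}\big]dx=-\int m\big[\tilde\zeta\,|g|_M^2+2g^TM\operatorname{Cov}(T,\zeta(x+T))\big]dx .$$
Here $\tilde\zeta(x)=E\zeta(x+T)\ge c\,\zeta(x)E(1+|T|)^{-s}\ge c\,\zeta(x)$.

With $\xi$ in place of $T$, the covariance would equal $\nabla(\varphi*\zeta)(x)$. Define
$$\mathcal E(x)=\operatorname{Cov}(T,\zeta(x+T))-\operatorname{Cov}(\xi,\zeta(x+\xi)).$$
Since $mg=\nabla m$, integration by parts yields
$$2\int\bar m\,\mathcal L\zeta=\int m\tilde\zeta\,|g|_M^2+2\int m\,g^TM\mathcal E .\tag{16}$$

To bound $\mathcal E$, let $N=2K+2$ and
$$a(x)=\max_{1\le|\alpha|\le N+1}|\partial^\alpha m(x)|/m(x).$$
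Differentiating (10) at $z=0$ shows that $|ET^\alpha-E\xi^\alpha|\le Ca(x)$ for $|\alpha|\le N+1$. Expand $\zeta(x+t)$ in $t$ to order $N$. The constant term contributes no covariance. By (15), the other coefficients are at most $Cr^{-1}\zeta(x)$, and the remainder is at most $Cr^{-N-1}\zeta(x)(1+|t|)^{N+1+s}$. Consequently
$$|\mathcal E(x)|\le C\zeta(x)\,[r^{-1}a(x)+r^{-N-1}].$$
Young's inequality in (16) now gives
$$\int\bar m\,\mathcal L\zeta\ge c\int m\zeta|g|^2-C\int m\zeta\,[r^{-2}a^2+r^{-2N-2}].\tag{17}$$

Next we interpolate. On the unit ball, the function $\chi(y)=\nabla m(x+y)/m(x)$ satisfies $|\chi(y)|\le C|g(x+y)|$, and each of its derivatives is bounded uniformly in $x$. Let $k>N$ and $0<\epsilon\le1$. On $|y|\le\epsilon$, $\chi$ differs from its Taylor polynomial of degree $k-1$ by at most $C_k\epsilon^k$. Equivalence of norms on polynomials, after rescaling, gives
$$a(x)\le C_k\big[\epsilon^{-N-K/2}\|\chi\|_{L^2(|y|\le1)}+\epsilon^{k-N}\big].$$
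Choose $\epsilon=r^{-1/(2N+K)}$ and $k=N+N(2N+K)$. Then
$$a(x)^2\le Cr\int_{|y|\le1}|g(x+y)|^2dy+Cr^{-2N}.$$

Since $m\zeta$ varies by a bounded factor on unit balls, the first term contributes at most $Cr^{-1}\int m\zeta|g|^2$ to the error in (17). For $r\ge r_0$ this is absorbed by the positive term. What remains is
$$\int\bar m\,\mathcal L\zeta\ge-Cr^{-2N-2}\int m\zeta\ge-Cr^{-K-4}m(0).$$
By (15), $\partial_r(k_r*\bar m)(0)\ge-Cr^{-2K-3}m(0)$. Integration in $r$ proves (14).

*Step 4: $m$ is bounded above and below.* Step 1 gives $(k_r*\bar m)(x)\ge cr^{-K}m(x)$. Fix $r=r_1$ in (14) so large that this lower bound is at least twice the error term. It follows that $u^2\le C\,k_r*u^2$ for all $r\ge r_1$, with $C$ independent of $r$.

Let $Q=\sup_xu(x)\langle x\rangle_r^{-K-1}$, which is finite by (13). Use
$$\langle y\rangle_r^{K+1}\le C\langle x\rangle_r^{2K+2}\langle x-y\rangle_r^{2K+2}\langle y\rangle_r^{-K-1}$$
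and (12) to obtain
$$u(x)^2\le CQ\int k_r(x-y)\langle y\rangle_r^{K+1}u(y)\,dy\le CQ\,\langle x\rangle_r^{2K+2}u(0).$$
Thus $Q^2\le CQu(0)$, so $Q\le Cu(0)$. Letting $r\to\infty$ gives $u(x)\le Cu(0)$. By translation invariance, also $u(0)\le Cu(x)$. Hence $\ln m$ and $\psi$ are bounded.

*Step 5: $m$ is constant.* Multiply $\nu$ by a constant so that $\inf\psi=0$. For any $x_0$ and all large $r$ we have $k_r(y)\le Ck_r(y-x_0)$, with $C$ independent of $x_0$. The mean value inequality for $\psi$ then gives $\limsup_r(k_r*\psi)(0)\le C\psi(x_0)$. Therefore $(k_r*\psi)(0)\to0$.

Define
$$\Xi=\varphi*(m-1-\ln m)=\bar m-1-\psi\ \ge0 .$$
Boundedness of $\ln m$, the Gaussian Poincaré inequality, and (11) give
$$\Xi\le C\,\varphi*(\ln m)^2\le C(\psi^2+\varphi*|g|^2)\le C(\psi-\mathcal L\psi).$$
Since $\int k_r\mathcal L\psi=\int\psi\,\mathcal Lk_r=O(r^{-2})$, we get $(k_r*\Xi)(0)\to0$. Hence $(k_r*\bar m)(0)\to1$.

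Now let $r'\to\infty$ in (14) and use $\psi\ge0$:
$$\int k_r\,\Xi\le(k_r*\bar m)(0)-1\le Cr^{-2K-2}.$$
As $r\to\infty$, $r^Kk_r$ increases to a positive constant. Monotone convergence gives $\int\Xi=0$, so $m\equiv1$. By uniqueness of the Laplace transform of $e^{-|h|^2/2}\nu(dh)$, the measure $\nu$ is Lebesgue measure. $\square$

### B. Local Expansions

Whenever $\theta_n\to\theta_o$, write $F=F_{\theta_o}$ and $M=M_{\theta_o}$, and let $Z\sim\mathcal N(0,F^{-1})$. All limit statements below also apply along subsequences.

**Lemma 1:** Under a true value $\theta\in\Theta$, let $L_n(h)$ be the loglikelihood ratio of $\theta+h/\sqrt n\in\Theta'$ to $\theta$. There are random variables $W_n\ge0$, with each moment bounded uniformly in $n$ and $\theta$, such that
$$-W_n|h|-C|h|^2\le L_n(h)\le W_n|h|-c|h|^2.\tag{18}$$
In particular, $\sqrt n|\hat\theta-\theta|\le W_n/c$.

Under true values $\theta_n\to\theta_o$ in $\Theta$, there are vectors $Z_n$ converging in law to $Z$ such that
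$$L_n(h)=h^TFZ_n-\tfrac12h^TFh+o_P(1),\qquad\sqrt n(\hat\theta-\theta_n)=Z_n+o_P(1).\tag{19}$$
The first relation is uniform on bounded sets of $h$.

*Proof of Lemma 1*

This is the standard local asymptotic normality argument [4]. Let $D$ denote Kullback–Leibler divergence. Taylor's formula and $D\ge0$ give $E_\theta\nabla l_\theta=0$ and
$$D(\theta,\theta+z)=\tfrac12z^TF_\theta z+O(|z|^3).$$
Away from the diagonal, $D$ is bounded below by Pinsker's inequality, identifiability, and the $L^1$ continuity of $f_\theta$. Hence $c|\theta-\theta'|^2\le D(\theta,\theta')\le C|\theta-\theta'|^2$ on $\Theta'\times\Theta'$.

Put $G_n(\theta')=n^{-1/2}\sum_i[\nabla l_{\theta'}(Y^i)-E_\theta\nabla l_{\theta'}]$, and let $W_n$ be its $C^1(\Theta')$ norm. The Sobolev embedding $W^{2,k}(O)\subset C^1$ for $k>K$, together with the Marcinkiewicz–Zygmund inequality, bounds the moments of $W_n$. Now
$$L_n(h)=\int_0^1h\cdot G_n(\theta+th/\sqrt n)\,dt-nD(\theta,\theta+h/\sqrt n).$$
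This gives (18) and the first part of (19), with $Z_n=F^{-1}G_n(\theta_n)$. Lyapunov's theorem gives the limit law of $Z_n$. The assertions about $\hat\theta$ follow by comparing the maximum of $L_n$ with $L_n(0)$ and with $L_n(Z_n)$. $\square$

**Lemma 2:** Let $\theta\in\Theta$, $e\in\mathbb R^K$ and $|e|\le\sigma\le C_0$. Let $q\in C^1(\Lambda)$ satisfy
$$\sup_\lambda|\nabla q(\lambda)-B(\lambda,\theta)e|\le C_0\sigma^2.\tag{20}$$
Let $\lambda'$ maximize $\Phi_y(\cdot,\theta)+q$, and put $\ell_y=J_y(\theta)-\exp\Phi_y(\lambda',\theta)$. Then
$$0\le\ell_y\le Cj_y\sigma^2,\tag{21}$$
$$\lambda'-\lambda_y(\theta)=H_y^{-1}B_ye+O_y(\sigma^2),\qquad\ell_y=\tfrac12J_y\,e^TB_y^TH_y^{-1}B_ye+O_y(\sigma^3).\tag{22}$$
All constants are uniform in $\theta$. The constant in (21) is also uniform in $y$.

*Proof of Lemma 2*

We have $|\nabla q|\le C\sigma$. Strong concavity and the optimality of $\lambda'$ give
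$$c|\lambda'-\lambda_y|^2\le\Phi_y(\lambda_y,\theta)-\Phi_y(\lambda',\theta)\le q(\lambda')-q(\lambda_y)\le C\sigma|\lambda'-\lambda_y|.$$
So $|\lambda'-\lambda_y|\le C\sigma$, and (21) follows from $1-\exp(-t)\le t$.

For fixed $y$, the set $\lambda_y(\Theta)$ is compact in $\Lambda$. For small $\sigma$, expanding the equation $\nabla\Phi_y+\nabla q=0$ about $\lambda_y$ gives the first part of (22). Expanding $\Phi_y$ to second order gives the second part. For $\sigma$ bounded away from zero, both parts follow from boundedness. $\square$

Both estimators are covered by Lemma 2.

For (5), take $q=\ln\int\exp\{p(\lambda,\theta')-p(\lambda,\theta)\}\Pi_n(d\theta')$. Differentiating in $\lambda$ and expanding in $\theta'-\theta$ gives (20) with
$$e=\bar\theta-\theta,\qquad\sigma^2=\int|\theta'-\theta|^2\,\Pi_n(d\theta'),\tag{23}$$
where $\bar\theta$ is the posterior mean.

For (2), take $q=-\beta R(\lambda,\tilde w-w(\theta))$. Then (20) holds with $e=\hat\theta-\theta$ and $\sigma^2=|e|^2+\operatorname{tr}F_{\hat\theta}^{-1}/n$. In this case $n\sigma^2\le C(1+W_n)^2$.

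The regret is $\sum_yE\ell_y$. For PML, (22), (19) and uniform integrability give the limit of each term, and (21) dominates the sum. Hence $nr_n(\hat\lambda_{\rm PML},\theta_n)\to\frac12E|Z|_M^2=v(\theta_o)$ whenever $\theta_n\to\theta_o$. By compactness,
$$nr_n(\hat\lambda_{\rm PML},\cdot)\to v\ \text{ uniformly on }\Theta,\qquad\limsup_n V_n\le v^*.\tag{24}$$
Assumption (A3) has not been used so far.

### C. Local Limits of the Least Favorable Distribution

Let $\mathbb B(x,r)$ denote a closed ball. A *local prior* at $\theta_n\in\Theta$ is a positive multiple $\nu_n$ of the image of $\pi_n$ under $\theta\mapsto h=\sqrt n(\theta-\theta_n)$. Given a measure $\nu$, let $\nu^x$ be the probability measure proportional to $\exp(-\frac12|h-x|_F^2)\,\nu(dh)$. Let $m(x)$ be its normalizing constant and $\delta(x)$ its mean.

**Lemma 3:** Suppose that local priors at $\theta_n$ satisfy, for all $n$ and $h$,
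$$\nu_n(\mathbb B(0,L))\ge1,\qquad\nu_n(\mathbb B(h,\tfrac12))\le C_1e^{\kappa|h|}.\tag{25}$$
Then, under $\theta_n$,
$$\int|h|^k\,d\Pi_n\le C_k(1+W_n)^k,\tag{26}$$
where $C_k$ depends only on $k,L,\kappa,C_1$ and the model.

Suppose also that $\theta_n\to\theta_o$ and $\nu_n\to\nu$ vaguely. Then $\nu\ne0$, and for each continuous $\chi$ of polynomial growth,
$$\int\chi(h)\,d\Pi_n=\int\chi\,d\nu^{Z_n}+o_P(1).\tag{27}$$
If $t_n\to t$ and $\theta_n+t_n/\sqrt n\in\Theta$, then
$$nr_n(\hat\lambda_n^*,\theta_n+t_n/\sqrt n)\to\varrho(t):=\tfrac12E|\delta(t+Z)-t|_M^2.\tag{28}$$

*Proof of Lemma 3*

By (18), the normalizing constant $\int e^{L_n}d\nu_n$ is at least $\exp(-W_nL-CL^2)$. For $C'$ large and $|h|>C'(1+W_n)$, the posterior density with respect to $\nu_n$ is therefore at most $e^{-c|h|^2/2}$. With (25), this proves (26).

Vague convergence gives $\nu(\mathbb B(0,L))\ge1$. On an event where $W_n$ and $Z_n$ are bounded, (18) and (25) make the tails of $\int\chi e^{L_n}d\nu_n$ uniformly small. On a bounded set of $h$, apply (19). The functions $\chi(h)\exp(h^TFz-\frac12h^TFh)$ are equicontinuous there for bounded $z$, so the convergence of their integrals is uniform in $z$. Dividing by the same expression with $\chi=1$ proves (27).

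For $t_n=0$, apply Lemma 2 with (23). By (27), $\sqrt n\,e$ converges in law to $\delta(Z)$. By (26), $\sqrt n\,\sigma$ has bounded moments of all orders. Equations (21) and (22) then give (28). For general $t_n$, recenter at $\theta_n+t_n/\sqrt n$. The translated local priors satisfy (25) with other constants, and converge to the translate of $\nu$ by $-t$. $\square$

The next lemma shows that (25) always holds. Its proof selects a point by penalized maximization, in the manner of Ekeland's principle [21].

**Lemma 4:** Under the assumptions of Theorem 2, there are $\kappa$ and $L$ such that, for all $n$ and all $\theta,\theta'\in\Theta$,
$$\pi_n(\mathbb B(\theta',n^{-1/2}))\le e^{\kappa\sqrt n|\theta'-\theta|}\,\pi_n(\mathbb B(\theta,Ln^{-1/2})).\tag{29}$$

*Proof of Lemma 4*

The constant $\kappa$ is chosen at the end. Given $\theta$, maximize the upper semicontinuous function
$$\theta'\mapsto\pi_n(\mathbb B(\theta',n^{-1/2}))\,e^{-\kappa\sqrt n|\theta'-\theta|}$$
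over $\Theta$. The maximum is positive. If the maximizers satisfy $\sqrt n|\theta'-\theta|\le L-1$ for all $n$ and $\theta$, then (29) follows.

Suppose that no such $L$ exists. Along a subsequence there are then points $\theta_n$, with maximizers $\theta_n'$, such that $\tau_n=\sqrt n|\theta_n-\theta_n'|\to\infty$. Let $z_n$ be the unit vector pointing from $\theta_n'$ to $\theta_n$. Let $\nu_n$ be the local prior at $\theta_n'$ normalized by $\nu_n(\mathbb B(0,1))=1$.

A ball of radius $\frac12$ that meets $\sqrt n(\Theta-\theta_n')$ lies in a unit ball centered at a point of the intersection. Maximality therefore gives
$$\nu_n(\mathbb B(h,\tfrac12))\le\exp\{\kappa(\tfrac12+|h-\tau_nz_n|-\tau_n)\}.$$
Thus (25) holds. Pass to a further subsequence along which $\theta_n'\to\theta_o$, $z_n\to z$ and $\nu_n\to\nu$.

Since $|h-\tau_nz_n|-\tau_n\to-z\cdot h$, the open ball of radius $\frac12$ about $h$ has $\nu$-measure at most $e^{\kappa/2-\kappa z\cdot h}$. Hence $m(x)\le C_\kappa e^{-\kappa z\cdot x}$. The function $\psi(t)=E\ln m(t+Z)$ therefore satisfies
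$$\psi(sz)\le\ln C_\kappa-\kappa s.\tag{30}$$
The argument for (26) gives $|\delta(x)|\le C(1+|x|)$. Since $\nabla\ln m(x)=F(\delta(x)-x)$, the function $\psi$ is finite and differentiable, with
$$\nabla\psi(t)=F\,E[\delta(t+Z)-t].$$

For each $s\ge0$, convexity of $\Theta$ gives $\theta_n'+sz_n/\sqrt n\in\Theta$ for large $n$. By (6), (24) and (28), $\varrho(sz)\le v^*/\min\omega$. With (A3), this gives $|\nabla\psi(sz)|\le C_2$, where $C_2$ depends only on the model and $\omega$, and not on $\kappa$. Thus $\psi(sz)\ge\psi(0)-C_2s$. For $\kappa=C_2+1$ this contradicts (30) as $s\to\infty$. $\square$

### D. Proof of Theorem 2 and Corollary 1

*Assertion 1.* By (29), a local prior at any point of $\Theta$ can be normalized so that $\nu_n(\mathbb B(0,L))=1$. It then satisfies (25) with uniform constants, and (26) gives the first bound in (8).

For a bounded random variable $X$, we have $\ln Ee^X-EX\le C\operatorname{Var}X$. Apply this to $X=p(\lambda,\theta')$ under $\Pi_n$. With $\sigma$ as in (23), it gives $\sup_\lambda\gamma_n\le C\sigma^2$, which proves the second bound.

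Now let $\theta_n\to\theta_o$, an interior point. Every subsequence has a further subsequence along which $V_n\to V$ and $\nu_n\to\nu\ne0$. Every $t\in\mathbb R^K$ is allowed in (28). Every $t\in\operatorname{supp}\nu$ is a limit of points $t_n\in\operatorname{supp}\nu_n$. Therefore (6) passes to the limit:
$$\omega(\theta_o)\varrho(t)\le V\ \text{ for all }t,\quad\text{with equality on }\operatorname{supp}\nu.\tag{31}$$

The minimax risk for estimating an unrestricted $t$ from $t+Z$, under the loss $\frac12|\cdot|_M^2$, is $v(\theta_o)$. Hence $V\ge\omega(\theta_o)v(\theta_o)$. Interior points are dense in $\Theta$, so $\liminf V_n\ge v^*$. With (24), this proves Assertion 1. In particular, $V=v^*$ in (31).

*Assertion 2.* Assume (a). After the change of variables $h\mapsto F^{1/2}h$, (31) becomes (7) with the matrix $F^{-1/2}MF^{-1/2}$. By Theorem 1, every subsequential limit $\nu$ is a multiple of Lebesgue measure. Thus $\nu^x=\mathcal N(x,F^{-1})$, and (27) and (19) give (b), together with convergence of the posterior moments.

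Put $e_n=\sqrt n(\bar\theta-\hat\theta)$, which is bounded in probability. By (26), statement (b) implies $e_n\to0$ in probability. We next show that each of (c) and (d) is equivalent to $e_n\to0$. These arguments apply along any subsequence.

Subtracting the two instances of (20) and integrating over segments in $\Lambda$ gives
$$\sqrt n\,d_n=\operatorname{osc}_\lambda[\nabla_\theta p(\lambda,\theta_o)\cdot e_n]+o_P(1).$$
By (A3), this oscillation is a norm of $e_n$. This settles (c).

For each fixed $y$, (22) gives
$$\sqrt n(\hat\lambda_n^*-\hat\lambda_{\rm PML})=H_y(\theta_o)^{-1}B_y(\theta_o)e_n+o_P(1).$$
The counts $Y_{\rm E}$ are independent of $Y_{\rm M}$. Their laws are tight, and give each fixed $y$ a probability bounded away from zero. By (A3), some finite collection of the matrices $B_y(\theta_o)$ has no common nonzero null vector. This settles (d).

Finally, suppose that $e_n\to0$ in probability along a subsequence, and extract a limit $\nu$. By (27) and (19), $\delta(Z_n)-Z_n\to0$ in probability. Hence $\delta(Z)=Z$ almost surely, and by continuity $\delta(x)=x$ for all $x$. Then $\varrho\equiv v(\theta_o)$. Since $\operatorname{supp}\nu$ is not empty, the equality in (31) gives (a). This completes the equivalence, including the statement about subsequences.

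*Assertion 3.* A second order expansion of $\ln Ee^X-EX$, together with (26), gives, uniformly in $\lambda$,
$$n\gamma_n(\lambda)=\tfrac12\nabla_\theta p(\lambda,\theta_n)^T\operatorname{Cov}_{\Pi_n}(h)\,\nabla_\theta p(\lambda,\theta_n)+O\big(n^{-1/2}(1+W_n)^3\big).$$
Under (a), the covariance converges in probability to $F^{-1}$. This proves (9).

*Corollary 1.* Projection onto $\Theta$ does not increase the loss, so actions may be restricted to $\Theta'$. Wald's theorem applies, and the minimax estimator is $\bar\theta$. For both $\bar\theta$ and $\hat\theta$, the unweighted loss is exactly $|e|^2$. This identity replaces Lemma 2, with $M_\theta=2I$ and $v(\theta)=\operatorname{tr}F_\theta^{-1}$. The proofs of (24), of Lemmas 3 and 4, and of the equivalence of (a), (b) and $e_n\to0$ are otherwise unchanged. $\square$

### E. Proof of Theorem 3

The value (3) is at most $\min J^*$. The final assertion of the theorem therefore follows from the first part of (24).

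Any sequence of probability measures on a compact metric space has a subsequence satisfying a large deviation principle [22, Lemma 4.1.23]. Thus, along a subsequence, there is a lower semicontinuous $I:\Theta\to[0,\infty]$ with $\min I=0$ such that
$$\limsup n^{-1}\ln\pi_n(S)\le-\inf_SI\quad(S\text{ closed}),\qquad\liminf n^{-1}\ln\pi_n(S)\ge-\inf_SI\quad(S\text{ open in }\Theta).$$
We work along this subsequence.

*First, $I$ is not identically zero.* Otherwise, by a finite covering, $\inf_{\theta\in\Theta}\pi_n(\mathbb B(\theta,\eta'))\ge e^{-o(n)}$ for each $\eta'>0$. By (18), under $\theta$ the posterior mass outside $\mathbb B(\theta,\eta)$ is then at most
$$\exp\{CW_n\sqrt n-cn\eta^2+Cn\eta'^2+o(n)\}.$$
Taking $\eta'$ small shows that $\sigma$ in (23) tends to zero in probability, uniformly in $\theta$. Since $\sigma$ is bounded, (21) gives $r_n(\hat\lambda_n^*,\cdot)\to0$ uniformly.

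On the other hand, for some $\eta_0>0$ the relatively open set $\{J^*>\min J^*+\eta_0\}$ is not empty. If $I\equiv0$, it meets $\operatorname{supp}\pi_n$ for large $n$. At a support point, $J_n(\hat\lambda_n^*,\cdot)$ equals the value (3). The regret at such a point is therefore at least $\eta_0$, a contradiction.

*Second, the posterior is inconsistent on an open set.* With $C$ from (18), put
$$I_C(\theta)=\min_{\theta'\in\Theta}\,[I(\theta')+C|\theta-\theta'|^2].$$
This function is finite and continuous, and $I_C\le I$. If $I_C=I$ everywhere, then $|I(\theta)-I(\theta')|\le C|\theta-\theta'|^2$. Since $\Theta$ is convex, this would force $I\equiv0$. Hence $\{I>I_C\}$ is nonempty and relatively open, and it contains an open subset of $\mathbb R^K$.

Fix $\theta_o$ in this subset. By lower semicontinuity, some ball $\mathbb B_o$ about $\theta_o$ has $\inf_{\mathbb B_o}I>I_C(\theta_o)$. Bound the numerator of the posterior on $\mathbb B_o$ using (18). Bound the denominator using (18) on small neighborhoods of the point attaining $I_C(\theta_o)$. The large deviation bounds then give $\Pi_n(\mathbb B_o)\to0$ in probability.

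*Third, $d_n$ stays away from zero.* For a probability measure $\Pi$ on $\Theta$, put
$$\Omega(\Pi)=\operatorname{osc}_\lambda\ln\int e^{p(\lambda,\theta)-p(\lambda,\theta_o)}\,\Pi(d\theta).$$
This functional is weakly continuous. Since $\tilde w\to w(\theta_o)$ in probability, $d_n=\Omega(\Pi_n)+o_P(1)$.

If $\Omega(\Pi)=0$, then $\int\rho(\theta)\exp\{-\beta R(\lambda,w(\theta)-w(\theta_o))\}\,\Pi(d\theta)$ is constant on $\Lambda$. By analyticity it is constant on $\mathbb R^P$. Its fourth order term in $\lambda$ gives
$$\int\rho(\theta)\,R(\lambda,w(\theta)-w(\theta_o))^2\,\Pi(d\theta)=0\quad\text{for all }\lambda .$$
Symmetric weights are determined by their quadratic form, and $w$ is one-to-one. So $\Pi$ is the point mass at $\theta_o$.

Consequently $\Omega$ has a positive minimum on the weakly compact set of measures that give the interior of $\mathbb B_o$ mass at most $\frac12$. The posterior lies in this set with probability tending to one. $\square$

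### F. A Sufficient Condition for (A3)

**Lemma 5:** Assume (A2) with $\Lambda=(0,a)^P$ and $U(\lambda)=\sum_jU_j(\lambda_j)$. Suppose that for each ordered pair of distinct pixels $j,k$, some detector $i$ has $A_{ij}>0$ and $A_{ik}=0$. If the Jacobian $w'(\theta)$ has rank $K$, then $M_\theta$ is positive definite.

*Proof of Lemma 5*

Fix $k$. Let $y_i=t$ when $A_{ik}=0$, and $y_i=0$ otherwise. The stationarity equations for $\lambda=\lambda_y(\theta)$ read
$$U_j'(\lambda_j)=t\sum_{i:A_{ik}=0}\frac{A_{ij}}{(A\lambda+b)_i}+O(1).$$
As $t\to\infty$ through the integers, the right side diverges for $j\ne k$ and stays bounded for $j=k$. Thus $\lambda_y(\theta)$ has a limit point $a\mathbf 1-\tau\mathbf e_k$ with $\tau>0$, where $\mathbf e_k$ is the $k$th coordinate vector.

Suppose that $h^TM_\theta h=0$. Then for every $y$,
$$B_yh=-\beta\nabla_\lambda R(\lambda_y,w'(\theta)h)=0.$$
This expression is linear in $\lambda_y$ and vanishes on $\mathbf 1$. It therefore vanishes on every $\mathbf e_k$. Hence $w'(\theta)h=0$, and so $h=0$. $\square$

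## References

[1] A. O. Hero, R. Piramuthu, J. A. Fessler, and S. R. Titus, "Minimax emission computed tomography using high-resolution anatomical side information and B-spline models," *IEEE Trans. Inform. Theory*, vol. 45, pp. 920–938, 1999.

[2] J. A. Fessler, N. H. Clinthorne, and W. L. Rogers, "Regularized emission image reconstruction using imperfect side information," *IEEE Trans. Nucl. Sci.*, vol. 39, pp. 1464–1471, 1992.

[3] G. Gindi, M. Lee, A. Rangarajan, and G. Zubal, "Bayesian reconstruction of functional images using anatomical information as priors," *IEEE Trans. Med. Imaging*, vol. 12, pp. 670–680, 1993.

[4] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[5] A. Katsevich, "Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound," arXiv:2308.06899, 2023.

[6] S. Rizzelli, J. Rousseau, and S. Petrone, "Empirical Bayes in Bayesian learning: understanding a common practice," arXiv:2402.19036, 2024.

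[7] M. N. Ghosh, "Uniform approximation of minimax point estimates," *Ann. Math. Statist.*, vol. 35, pp. 1031–1047, 1964.

[8] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, pp. 1301–1309, 1981.

[9] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, pp. 552–568, 1981.

[10] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, pp. 37–60, 1994.

[11] L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726, 2026.

[12] J. Hájek, "Local asymptotic minimax and admissibility in estimation," in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 1, pp. 175–194, 1972.

[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

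[14] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, pp. 855–903, 1971.

[15] L. J. Savage, "The theory of statistical decision," *J. Amer. Statist. Assoc.*, vol. 46, pp. 55–67, 1951.

[16] C. F. Manski, "Statistical treatment rules for heterogeneous populations," *Econometrica*, vol. 72, pp. 1221–1246, 2004.

[17] A. Wald, *Statistical Decision Functions*, Wiley, 1950.

[18] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, pp. 182–197, 1950.

[19] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, pp. 577–591, 1961.

[20] P. Li and R. Schoen, "$L^p$ and mean value properties of subharmonic functions on Riemannian manifolds," *Acta Math.*, vol. 153, pp. 279–301, 1984.

[21] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, pp. 324–353, 1974.

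[22] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
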